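\documentclass{article}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{;}{a}{}{,}
\usepackage{mathtools,amsthm,amssymb,mathrsfs,geometry,hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\far}{\mathsf{FAR}}
\newcommand{\pdc}{\mathsf{PDC}}
\newcommand{\adc}{\mathsf{ADC}}
\newcommand{\wadd}{\mathsf{WADD}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

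\title{Robust Quickest Change Detection with Sampling Control for Dependent Data: Optimal Policies and the Need for Randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quickest change detection with on-off sampling is considered for observations that may be dependent and non-stationary, and whose law is uncertain both before and after the change. For i.i.d.\ data with a known pre-change density $f$ and a least favorable post-change density $\bar g$, Hou, Bidkhori and Banerjee proved that the delay $|\log\alpha|/\mathrm{D}_{\mathrm{KL}}(\bar g\,\|\,f)$ is asymptotically attainable with false alarm rate $\alpha$ and any fixed duty cycle $\beta$. Here the post-change data have to dominate $\bar g$ only on time average. It is shown that a recursive policy with randomized sampling attains the same delay, and that this is possible exactly when $\beta|\log\alpha|\to\infty$. A deterministic policy suffices if the averaging condition holds on every time window, as it does for periodic and uniformly ergodic data. Without the window condition, policies whose next sampling decision is a function of the past have a critical duty cycle $\beta_c=\essinf \bar g/f$. Above $\beta_c$ they attain the optimal delay. At $\beta_c$ their delay is at least $\alpha^{-1/2+o(1)}$, and this exponent is sharp when the infimum is an atom. Below $\beta_c$ their best delay has order $1/\alpha$, the order obtained without any data.
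\end{abstract}

\section{Introduction}
In quickest change detection (QCD), the law of an observed sequence $\{X_n\}$ changes at an unknown time $\nu$, and an alarm should follow soon afterwards but rarely come before. For independent and identically distributed (i.i.d.) data with known densities, the CUSUM algorithm of \citet{page} solves the minimax problem of \citet{lorden} exactly \citep{moustakides}. Asymptotic theories for dependent data are given by \citet{lai} and \citet{pt}.

When the densities are uncertain, a robust test can be designed from a least favorable law (LFL). \citet{uvm} proved that the resulting CUSUM test is minimax under a stochastic ordering condition. \citet{mf} obtained asymptotic optimality under a weaker condition on means, and \citet{hounon} treated independent non-stationary observations, each of which dominates a least favorable density. These tests use every observation.

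When observations are costly, one also limits the duty cycle, that is, the fraction of them used before the change. \citet{bv12,bv13,bv15} showed that a fixed limit on this cost does not affect the delay to first order. \citet{hbb} combined sampling control with the robust approach. Their Theorem~4.5 states that the RDE-CUSUM algorithm is asymptotically minimax for each fixed duty cycle. It assumes a known pre-change density, i.i.d.\ data on each side of the change, an LFL, and continuous likelihood ratios with finite second moments. \citet{lb} extended this theorem to several experiments. \citet{cao} studied vanishing sampling budgets for binary losses. The false alarm guarantee there allows dependence, while the budget and the delay are evaluated for i.i.d.\ data.

Independence plays a specific role in these results on sampling control. It makes the observations that are used representative of those that are skipped. Suppose instead that the signal comes and goes, as in daily infection counts with a weekly reporting pattern, or in traffic generated by an intruder who reacts to the monitor. A sampling rule may then look at exactly the wrong times, even though the change is strong on average.

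In this paper, we determine when sampling control remains free for such data. Our contributions are the following.
\begin{enumerate}
\item We formulate a robust problem in which the pre-change law is uncertain, and the post-change data need only dominate the LFL on time average. No independence, continuity or second-moment assumption is made. See Section~\ref{sec:form}.
\item We give a recursive policy with randomized sampling that is asymptotically optimal for this problem. It matches the full-sampling delay whenever $\beta|\log\alpha|\to\infty$, and no policy does so otherwise. We also give a deterministic policy with the same property for a subclass that contains the model of \citet{hbb}, periodic data and uniformly ergodic data. See Section~\ref{sec:alg} and Theorem~\ref{thm:main}.
\item On the full class, we show that deterministic sampling can be optimal at a fixed duty cycle $\beta$ if and only if $\beta>\essinf\bar g/f$, and we bound the delay at and below this value. We also show that RDE-CUSUM can have infinite delay on this class. See Section~\ref{sec:opt} and the examples in Section~\ref{sec:ex}.
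\item For the randomized policy, we replace stochastic ordering by moment conditions. See Corollary~\ref{cor:weak}.
\end{enumerate}

Several ingredients are borrowed. Separate statistics for sampling and stopping appear in \citet{bv15}, and sequential tests separated by pauses in \citet{ar}. Our randomized rule uses the inverse-probability weights of \citet{ht}, as in label-efficient prediction \citep{cls}. The stopping statistic is an e-detector in the sense of \citet{srr}. Theorem~\ref{thm:lower} is the counterpart, under our constraints, of a bound of \citet{cao}. Its proof combines the device used there, a change placed just after a sample, with the change of measure of \citet{lai}. The gap between deterministic and randomized policies recalls the role of random coding for arbitrarily varying channels \citep{bbt}. Delays of order $1/\alpha$ also occur in \citet{rnt}, for a different reason: there the post-change law tends to the pre-change law.

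\section{Problem Formulation}\label{sec:form}
Let $F$ and $\bar G$ be laws with densities $f$ and $\bar g$ with respect to a $\sigma$-finite measure. Put $L=\bar g/f$, with $L=\infty$ where $f=0$, and write $L_n=L(X_n)$.

\begin{assumption}\label{ass}
Throughout the paper, $I:=\mathrm{D}_{\mathrm{KL}}(\bar g\,\|\,f)\in(0,\infty)$.
\end{assumption}

The decision maker has coins $U_1,U_2,\dots$. Let $\sF_n=\sigma(X_i,U_i:i\le n)$. Under every law considered, $U_n$ is uniform on $[0,1]$ and independent of $(\sF_{n-1},X_n)$. Thus $X_n$ may depend on all earlier data and coins, but not on the current coin.

Let $M_n=1$ if $X_n$ is sampled and $M_n=0$ if it is skipped, and let $N_n=M_1+\dots+M_n$. The information $\sI_n$ consists of the coins and the sampled observations up to time $n$. A policy $\Psi$ consists of controls $M_n=\phi_n(\sI_{n-1},U_n)$ and an $\{\sI_n\}$-stopping time $\tau\ge1$. It is \emph{predictable} if $M_n$ depends only on $\sI_{n-1}$, and \emph{deterministic} if it uses no coins. The policies of \citet{hbb} are deterministic, and hence predictable.

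Before the change we assume that
\begin{equation}\label{eq:pre}
\Prob(L_n\le t\mid\sF_{n-1})\ge F(L\le t),\qquad t\ge0,\quad n<\nu .
\end{equation}
Let $\mathcal P_\infty$ be the set of laws that satisfy \eqref{eq:pre} with $\nu=\infty$. It contains the law $\Prob_F$ under which the data are i.i.d.\ $F$ and independent of the coins. After the change we use the following condition.

\begin{definition}[Domination on average]\label{def:avg}
Fix $b\ge0$. The data \emph{dominate $\bar G$ on average from time $k$} if, for each $t\ge0$, there is an $\{\sF_{k-1+n}\}_{n\ge0}$-martingale $\Xi$ with $\Xi_0=0$ and $|\Xi_n-\Xi_{n-1}|\le1+b$ such that
\begin{equation}\label{eq:post}
\sum_{i=k}^{k+n-1}\one\{L_i\le t\}\le n\,\bar G(L\le t)+b+\Xi_n,\qquad n\ge0 .
\end{equation}
The class $\cA_b$ consists of the pairs $(\Prob,\nu)$, $\nu<\infty$, for which \eqref{eq:pre} holds and \eqref{eq:post} holds with $k=\nu$. The \emph{window class} $\cW_b\subset\cA_b$ requires \eqref{eq:post} for every $k\ge\nu$.
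\end{definition}

The LFL assumption of \citet{hbb} says that each post-change law $G$ satisfies
\begin{equation}\label{eq:lfl}
G(L\le t)\le\bar G(L\le t),\qquad t\ge0 .
\end{equation}
Centering the indicators in \eqref{eq:post} shows that their model is contained in $\cW_0$. Section~\ref{sec:ex} gives dependent and periodic members of $\cW_b$. The class $\cA_b$ also allows a strong burst to be followed by a proportionally long quiet spell.

For a class $\mathcal C$, we use worst-case versions of the metrics of \citet{hbb}:
\begin{gather*}
\wadd_{\mathcal C}(\Psi)=\sup_{(\Prob,\nu)\in\mathcal C}\esssup\E[(\tau-\nu+1)^+\mid\sI_{\nu-1}],\\
\far(\Psi)=\sup_{\Prob\in\mathcal P_\infty}\frac1{\E\tau},\qquad
\pdc(\Psi)=\sup_{\Prob\in\mathcal P_\infty}\limsup_{k\to\infty}\frac1k\E[N_{k-1}\mid\tau\ge k].
\end{gather*}
The last conditional expectation is read as zero if $\Prob(\tau\ge k)=0$.

The metric $\pdc$ sees only the remote future. Any policy can be altered to stop sampling at a very late time and then to raise an alarm with probability $1/2$ per step. This makes $\pdc$ zero and adds at most $2$ to the delay. To exclude such policies, we also constrain the average duty cycle up to the alarm,
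\[
\adc(\Psi)=\sup_{\Prob\in\mathcal P_\infty}\limsup_{k\to\infty}\frac{\E N_{\tau\wedge k}}{\E[\tau\wedge k]} .
\]
For $\alpha\in(0,1)$ and $\beta\in(0,1]$, our problem is
\begin{equation}\label{eq:problem}
\begin{aligned}
V_{\mathcal C}(\alpha,\beta)=\inf_\Psi\ &\wadd_{\mathcal C}(\Psi)\\
\text{subject to }\ &\far(\Psi)\le\alpha,\quad\pdc(\Psi)\le\beta,\quad\adc(\Psi)\le\beta .
\end{aligned}
\end{equation}
A policy meeting these constraints is \emph{feasible}. We write $V^{\mathrm p}_{\mathcal C}(\alpha,\beta)$ for the infimum over feasible predictable policies.

The $\adc$ constraint only strengthens our positive results, since Lorden's lower bound $(1-o(1))|\log\alpha|/I$ holds without it. The lower bounds below that involve $\beta$ do rely on it.

\section{Algorithms for Robust QCD with Dependent Data}\label{sec:alg}
We use one stopping rule and three sampling rules. Their design involves the following quantities.

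\begin{definition}[Critical duty cycle]
For $\rho\in(0,1]$, let $\Delta(\rho)=\int(\rho f-\bar g)^+$. Let $d=\Delta(1)>0$, which is the total variation distance between $F$ and $\bar G$. Let $\beta_c\in[0,1)$ be the essential infimum of $L$ under $F$. Then $\Delta(\rho)>0$ if and only if $\rho>\beta_c$.
\end{definition}

\begin{algorithm}[Stopping rule]\label{alg:stop}
Fix $A\ge2$ and put $Z_n=\log\big(A^{-1}+(1-A^{-1})L_n\big)$. Starting from $W_0=0$, let
\[
W_n=(W_{n-1}+M_nZ_n)^+,\qquad\tau=\inf\{n\ge1:W_n\ge A\},
\]
where $M_nZ_n=0$ when $M_n=0$.
\end{algorithm}

Each sampling rule keeps a statistic $Y_n$ that rises when an observation looks normal. The rules do not use $W_n$, and we regard them as running forever. For the first two rules, put
\[
\varphi_n=\one\{L_n\le1\},\qquad\eta=d/4,\qquad r=F(L\le1)-2\eta=\bar G(L\le1)+2\eta .
\]

\begin{algorithm}[Randomized rule $\Psi_{\mathrm R}$]
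Let $h=3/\beta$ and $Y_0=h$.
\begin{enumerate}
\item Sampling control: put $m_n=\max\{Y_{n-1},1\}$ and $M_n=\one\{U_n\le1/m_n\}$.
\item Update: $Y_n=\min\{h,\ Y_{n-1}+\eta M_nm_n(\varphi_n-r)\}$.
\end{enumerate}
\end{algorithm}

Here $m_n$ is the mean waiting time for the next sample. It grows after a normal observation and shrinks after a suspicious one. Since $M_nm_n$ has conditional mean one, the update is an unbiased estimate of the update that would use every observation.

\begin{algorithm}[Hysteresis rule $\Psi_{\mathrm H}$]
Let $h=b+(1+b)^2/d$ and $Y_0=1$.
\begin{enumerate}
\item Sampling control: $M_n=0$ if $Y_{n-1}>0$, $M_n=1$ if $Y_{n-1}\le-h$, and $M_n=M_{n-1}$ otherwise.
\item Update: $Y_n=Y_{n-1}+M_n(\varphi_n-r)-(1-M_n)\eta\beta$.
\end{enumerate}
\end{algorithm}

This rule samples in runs that are long enough for the window condition to take effect. It is the only rule that needs to know $b$.

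\begin{algorithm}[Quota rule $\Psi_{\mathrm Q}$, for $\beta>\beta_c$]
Write $\Delta=\Delta(\beta)$. For this rule, let $Y_0=1$ and
\[
\varphi_n=\one\{L_n\le\beta\},\quad r=\bar G(L\le\beta)+\frac\Delta2,\quad T=\lceil\Delta^{-3}\rceil,\quad h=\frac2d\log\frac{384\,T}{d^2\Delta^2}.
\]
\begin{enumerate}
\item Sampling control: put $Q_n=\one\{Y_{n-1}<0\}$. Take $M_n=1$ if $Q_n=1$, or if $Y_j<-h$ for some $j\ge0$ with $n-T\le j<n$. Otherwise take $M_n=0$.
\item Update: $Y_n=Y_{n-1}+Q_n\varphi_n-r$.
\end{enumerate}
\end{algorithm}

This rule tries to collect $r$ observations with $L\le\beta$ per unit of time. Before the change, a duty cycle below $\beta$ is enough for this. After the change, the whole sequence contains too few such observations, in whatever order they come, so the rule ends up sampling continuously. The second sampling condition, implemented by a countdown timer, speeds up this transition.

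\section{Asymptotic Optimality of the Algorithms}\label{sec:opt}
We begin with lower bounds. The first one applies to all policies.

\begin{theorem}[Universal lower bound]\label{thm:lower}
Let $\mathcal C$ contain the i.i.d.\ change from $F$ to $\bar G$ at every $\nu$. As $\alpha\to0$, uniformly in $\beta\in(0,1]$,
\[
V_{\mathcal C}(\alpha,\beta)\ge(1-o(1))\left(\frac{|\log\alpha|}I+\frac1{\alpha+\beta}\right).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Predictable policies face another obstacle. We can write $\bar G=\beta_cF+(1-\beta_c)G_+$ for a law $G_+$. While the fraction of samples since the change is at most $\beta_c$, the data can follow $F$ at sampled times and $G_+$ at skipped times, and the policy sees no change. The policy may try to prevent this with bursts of sampling. The next theorem limits what any such strategy can achieve.

\begin{theorem}[Lower bound for predictable policies]\label{thm:pred}
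Let $\Psi$ be feasible and predictable, with $D=\wadd_{\cA_0}(\Psi)<\infty$. For $\rho\in(0,1]$, put $a=\rho-\Delta(\rho)$ and $\gamma=\alpha+\beta\Delta(\rho)/\rho$. Then
\begin{equation}\label{eq:pred1}
a-\beta+\frac1{4D}\le\frac\gamma2+2a\sqrt{\gamma D}.
\end{equation}
If $\beta_c>0$ and $\alpha<1/2$, then also
\begin{equation}\label{eq:pred2}
\beta_c-\beta+\frac1{4D}\le7\alpha D\log(2/\alpha).
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:pred}.\end{proof}

A new sampling rule is needed even when $\beta_c=0$. Recall that the RDE-CUSUM statistic starts at $0$. While it is nonnegative, the algorithm samples and adds $\log L_n$, with a floor at $-h$. While it is negative, the algorithm skips and adds $\mu$, with a cap at $0$. An alarm is raised at a positive threshold.

\begin{proposition}[Failure of RDE-CUSUM]\label{prop:rde}
If $0<\mu\le\E_{\bar G}\min\{(\log L)^-,h\}$, then RDE-CUSUM has $\wadd_{\cA_0}=\infty$ for every threshold.
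\end{proposition}
\begin{proof}See Appendix~\ref{app:pred}.\end{proof}

We next show that our three policies are feasible, and then bound their delays.

\begin{theorem}[False alarms and duty cycle]\label{thm:feas}
Let $\delta=\beta$ for $\Psi_{\mathrm R}$ and $\Psi_{\mathrm H}$, and $\delta=\Delta(\beta)$ for $\Psi_{\mathrm Q}$. With
\begin{equation}\label{eq:A}
A=\max\left\{\log\frac2\alpha,\ 2\log\frac{1024}{d^2\delta^5}\right\},
\end{equation}
each of these policies is feasible. Moreover, for every $\Prob\in\mathcal P_\infty$ and $k\ge0$,
\begin{equation}\label{eq:finite}
\Prob(\tau>k)\ge e^{-\alpha k},\qquad\E N_{\tau\wedge k}\le\beta\,\E[\tau\wedge k].
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:feas}.\end{proof}

\begin{theorem}[Delay]\label{thm:delay}
Let $I_K=\E_{\bar G}\min\{\log L,K\}$. For every $K>0$ that makes the denominator positive,
\begin{equation}\label{eq:delay}
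\wadd_{\mathcal C}(\Psi)\le\frac{A+b\log A+K(1+b+s)}{I_K+\log(1-1/A)}
\end{equation}
in each of the following cases, where $c$ depends only on $b$ and $d$:
\begin{enumerate}
\item $\Psi=\Psi_{\mathrm R}$, $\mathcal C=\cA_b$ and $s=c/\beta$;
\item $\Psi=\Psi_{\mathrm H}$, $\mathcal C=\cW_b$ and $s=c/\beta$;
\item $\Psi=\Psi_{\mathrm Q}$, $\mathcal C=\cA_b$ and $s=c\,\Delta(\beta)^{-1}\log(e/\Delta(\beta))$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:delay}.\end{proof}

These bounds combine to give our main result.

\begin{theorem}[Asymptotic robust optimality]\label{thm:main}
Fix $b\ge0$ and let $\alpha\to0$, where $\beta$ may depend on $\alpha$.
\begin{enumerate}
\item $V_{\cA_b}(\alpha,\beta)\sim|\log\alpha|/I$ if and only if $\beta|\log\alpha|\to\infty$. In that case $\Psi_{\mathrm R}$ attains this delay.
\item $V^{\mathrm p}_{\cW_b}(\alpha,\beta)\sim|\log\alpha|/I$ if and only if $\beta|\log\alpha|\to\infty$. In that case the deterministic policy $\Psi_{\mathrm H}$ attains this delay.
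\item For predictable policies on $\cA_b$, there are three regimes.
\begin{enumerate}
\item If $\beta>\beta_c$ is fixed, then $V^{\mathrm p}_{\cA_b}(\alpha,\beta)\sim|\log\alpha|/I$, and the deterministic policy $\Psi_{\mathrm Q}$ attains this delay. The same holds whenever $\Delta(\beta)|\log\alpha|/\log|\log\alpha|\to\infty$.
\item If $\beta=\beta_c>0$, then $V^{\mathrm p}_{\cA_b}(\alpha,\beta)\ge(28\alpha\log(2/\alpha))^{-1/2}$ for $\alpha<1/2$. If also $F(L=\beta_c)>0$, then $V^{\mathrm p}_{\cA_b}(\alpha,\beta)=\alpha^{-1/2+o(1)}$.
\item If $\beta<\beta_c$ is fixed, then
\[
(1-o(1))\frac{(1-\beta/\beta_c)^2}{4\alpha}\le V^{\mathrm p}_{\cA_b}(\alpha,\beta)\le\frac1\alpha .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Under the sufficient conditions in parts 1, 2 and 3(a), the threshold \eqref{eq:A} equals $\log(2/\alpha)$ for small $\alpha$, and $s=o(A)$. The policies are feasible by Theorem~\ref{thm:feas}. In \eqref{eq:delay}, let $\alpha\to0$ and then $K\to\infty$. Since $I_K\uparrow I$, the delay is at most $(1+o(1))|\log\alpha|/I$. Theorem~\ref{thm:lower} gives the matching lower bound. It also shows that this delay is unattainable along any sequence on which $\beta|\log\alpha|$ is bounded.

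For 3(c), apply \eqref{eq:pred1} with $\rho=\beta_c$, so that $a=\beta_c$ and $\gamma=\alpha$, and note that $\cA_0\subset\cA_b$. The upper bound comes from the policy that never samples and stops with probability $\alpha$ at each step.

The lower bound in 3(b) follows from \eqref{eq:pred2}. For the upper bound, run $\Psi_{\mathrm Q}$, designed for $(\alpha^2,\beta_c+\sqrt\alpha)$, until $\tau_1=\min\{\tau,n_0\}$, where $n_0=\lceil2/\alpha\rceil$. Then stop sampling, and raise the alarm after an independent geometric time with mean $m=n_0\sqrt\alpha/\beta_c$. This policy is predictable and has $\pdc=0$. By \eqref{eq:finite}, for small $\alpha$,
\[
\E\tau_1\ge n_0e^{-\alpha^2n_0}\ge1/\alpha,\qquad
\E N_{\tau_1}\le\beta_c\E\tau_1+n_0\sqrt\alpha=\beta_c(\E\tau_1+m).
\]
It is therefore feasible. Since $\Delta(\beta_c+\sqrt\alpha)\ge\sqrt\alpha\,F(L=\beta_c)$, Theorem~\ref{thm:delay} bounds its delay by $m+O(\alpha^{-1/2}|\log\alpha|)$.
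\end{proof}

Part 2 with $b=0$ and fixed $\beta$ already gives an asymptotically optimal policy for the problem of \citet{hbb}, within their class of policies. For the randomized rule, stochastic ordering can be dropped as well.

\begin{corollary}[No stochastic ordering]\label{cor:weak}
Replace \eqref{eq:pre} by $\E[L_n\mid\sF_{n-1}]\le1$ for $n<\nu$. Replace \eqref{eq:post} by
\[
\sum_{i=\nu}^{\nu+n-1}\E[\log L_i\mid\sF_{i-1}]\ge nI-b\quad(n\ge1),\qquad
\E[(\log^+L_i)^2\mid\sF_{i-1}]\le B\quad(i\ge\nu),
\]
where $\E_{\bar G}(\log^+L)^2\le B<\infty$. Then part 1 of Theorem~\ref{thm:main} holds for this model, with a different choice of $\varphi_n$, $d$ and $r$ in $\Psi_{\mathrm R}$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:delay}.\end{proof}

For i.i.d.\ data, the two conditions on means are the weak stochastic boundedness of \citet{mf}.

\section{Examples}\label{sec:ex}
We first give members of the window class, and then compute the critical duty cycle for Gaussian and Poisson models.

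\begin{example}[Periodic and mixing data]
Let $G$ satisfy \eqref{eq:lfl}. Suppose that the post-change observations are independent of one another and of the past. If their laws repeat with period at most $b$ and average to $G$ over a period, then centering the indicators gives \eqref{eq:post} for every $k\ge\nu$. Some of the individual laws may equal $F$.

Next, put $\varepsilon_i=\one\{L_i\le t\}-G(L\le t)$. Suppose that $\sum_{i>n}|\E[\varepsilon_i\mid\sF_n]|\le b/2$ for all $t$ and all $n\ge\nu-1$. Following \citet{gordin}, let $R_n=\sum_{i>n}\E[\varepsilon_i\mid\sF_n]$. Then $\varepsilon_n+R_n-R_{n-1}$ is a martingale difference bounded by $1+b$, and summing gives \eqref{eq:post} for every $k\ge\nu$. For a suitable $b$, this covers any uniformly ergodic Markov chain, and any hidden Markov model driven by one, whose stationary observation law is $G$.
\end{example}

\begin{example}[Gaussian LFL]
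Let $f=\mathcal N(0,1)$ and $\bar g=\mathcal N(\theta,1)$ with $\theta>0$. Here $\beta_c=0$, so $\Psi_{\mathrm Q}$ is asymptotically optimal on $\cA_b$ for every fixed $\beta$. The simulations of \citet{hbb} take $\theta=0.5$ and $h=10$, and their design rule gives $\mu\le0.125$ for $\beta\le0.5$. Since $\E_{\bar G}\min\{(\log L)^-,10\}\approx0.143$, those RDE-CUSUM designs have infinite delay on $\cA_0$ by Proposition~\ref{prop:rde}.

Now let $\beta=\exp(-x\theta\sqrt{2\log|\log\alpha|})$ with $x>0$. The bounds $\frac\rho2F(L\le\rho/2)\le\Delta(\rho)\le\rho F(L\le\rho)$ and the Gaussian tail show that $\Delta(\beta)$ and $\Delta(2\beta)$ are both $|\log\alpha|^{-x^2+o(1)}$. For $x<1$, part 3(a) of Theorem~\ref{thm:main} applies. For $x>1$, \eqref{eq:pred1} with $\rho=2\beta$ gives $D\ge(1-o(1))/(16\gamma)$. Together with Theorem~\ref{thm:delay}, this yields
\[
V^{\mathrm p}_{\cA_b}(\alpha,\beta)=|\log\alpha|^{x^2+o(1)},\qquad x>1 .
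\]
The randomized rule attains $|\log\alpha|/I$ for every $x$.
\end{example}

\begin{example}[Poisson LFL]
Let $f=\mathrm{Pois}(\lambda_0)$ and $\bar g=\mathrm{Pois}(\lambda_1)$ with $\lambda_1>\lambda_0$. The likelihood ratio is smallest at the count $0$, so $\beta_c=e^{-(\lambda_1-\lambda_0)}$ and $F(L=\beta_c)>0$. All three regimes occur. The pairs $(0.5,1)$ and $(1,2)$ used by \citet{hbb} give $\beta_c\approx0.607$ and $\beta_c\approx0.368$.

Just above $\beta_c$ we have $\Delta(\beta)=e^{-\lambda_0}(\beta-\beta_c)$. Let $\beta=\beta_c+|\log\alpha|^{-x}$. For $0<x<1$, the policy $\Psi_{\mathrm Q}$ is asymptotically optimal. For $x>1$, \eqref{eq:pred2} and Theorem~\ref{thm:delay} give $V^{\mathrm p}_{\cA_b}(\alpha,\beta)=|\log\alpha|^{x+o(1)}$.
\end{example}

\section{Conclusion}
We showed that robust detection with sampling control does not require i.i.d.\ data or a known pre-change law. If the post-change data dominate the LFL on time average, randomized sampling attains the full-sampling minimax delay exactly when $\beta|\log\alpha|\to\infty$. Deterministic sampling does the same under the window condition. Without that condition, it does so at a fixed duty cycle exactly when $\beta>\essinf\bar g/f$. These are minimax statements: the laws used in the converse adapt to the policy, and a test designed for one known form of dependence may be faster on that form. The constants in the algorithms were chosen to keep the proofs short. We have not determined the leading constant below $\beta_c$, or the exponent at $\beta_c$ when $L$ has no atom there.

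\appendix
\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We start with a reduction that is also used in Appendix~\ref{app:pred}. Replacing $\tau$ by $\tau\wedge k$ does not increase the delay. For large $k$, it gives
\begin{equation}\label{eq:bounded}
\tau\text{ bounded},\qquad\E_F\tau\ge1/\alpha,\qquad\E_FN_\tau\le\beta\,\E_F\tau,
\end{equation}
after an arbitrarily small increase of $\alpha$ and $\beta$. The inequalities \eqref{eq:univ}, \eqref{eq:pred1} and \eqref{eq:pred2} are continuous in $\alpha$ and $\beta$. In proving them, we may therefore assume \eqref{eq:bounded} and that the delay is at most $D<\infty$.

Write $N=N_\tau$. Let $t_0=0$, and let $t_j$ be the time of the $j$th sample, with $t_j=\infty$ for $j>N$. Let $\Prob^{(j)}$ be the law under which the samples are independent, the first $j$ with law $F$ and the later ones with law $\bar G$. On $\{t_j=k\}\in\sI_k$, this describes a change at $k+1$. Summing over $k$ gives
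\[
D\,\Prob_F(N\ge j)\ge\E^{(j)}[\tau-t_j;\,N\ge j].
\]
For any integer $m\ge1$, on $\{N\ge j\}$ we have
\[
\tau-t_j\ge(t_{j+1}\wedge\tau-t_j)+m\one\{N>j+m\}.
\]
The first term and the event $\{N\ge j\}$ depend only on the coins and the first $j$ samples. They have the same joint law under $\Prob^{(j)}$ and $\Prob_F$. The first terms sum to $\tau$ over $0\le j\le N$.

Fix $\epsilon\in(0,1/2)$. Let $\delta_m$ be the probability that one of the first $m$ partial sums of i.i.d.\ copies of $\log L$ under $\bar G$ exceeds $(1+\epsilon)Im$. By the strong law, $\delta_m\to0$. Changing measure on each event $\{N=j+i\}$, $0\le i\le m$, gives
\[
\Prob^{(j)}(j\le N\le j+m)\le e^{(1+\epsilon)Im}\,\Prob_F(j\le N\le j+m)+\delta_m\Prob_F(N\ge j).
\]
Put $\Sigma=\sum_{j\ge0}\Prob_F(N\ge j)=1+\E_FN$. Summing over $j$ yields
\[
D\Sigma\ge\E_F\tau+m\big[(1-\delta_m)\Sigma-(m+1)e^{(1+\epsilon)Im}\big]^+ .
\]
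In particular, $1/\Sigma\le\alpha D$. Also, $\Sigma\le(\alpha+\beta)\E_F\tau$ by \eqref{eq:bounded}. Hence
\begin{equation}\label{eq:univ}
D\ge\frac1{\alpha+\beta}+m\big[1-\delta_m-(m+1)e^{(1+\epsilon)Im}\alpha D\big]^+ .
\end{equation}
Take $m=\lfloor(1-2\epsilon)|\log\alpha|/I\rfloor$. If $D\le\alpha^{-\epsilon}$, the bracket is at least $1-\delta_m-(m+1)\alpha^{2\epsilon^2}$, which tends to $1$. Otherwise $D\ge\max\{\alpha^{-\epsilon},1/(\alpha+\beta)\}$, and $|\log\alpha|$ is negligible compared with $D$. Letting $\epsilon\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:pred} and Proposition~\ref{prop:rde}}\label{app:pred}
Both proofs use the following construction. Suppose that $\bar G=aG_-+(1-a)G_+$, where $G_+(L\le t)\le G_-(L\le t)$ for all $t$. Let the data be i.i.d.\ $F$ up to time $k=\nu-1$. For $n>k$, let $X_n$ have conditional law $\pi_nG_-+(1-\pi_n)G_+$ given $\sF_{n-1}$, where $\pi_n\in[0,1]$ is $\sI_{n-1}$-measurable and
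\begin{equation}\label{eq:mix}
\sum_{i=k+1}^n\pi_i\le a(n-k),\qquad n>k .
\end{equation}
Then $\sum_{i=k+1}^n\Prob(L_i\le t\mid\sF_{i-1})\le(n-k)\bar G(L\le t)$. Centering the indicators shows that $(\Prob,\nu)\in\cA_0$.

\subsection*{Proof of Theorem~\ref{thm:pred}}
Assume \eqref{eq:bounded}, and put $M_n=0$ for $n>\tau$. We have $a=\int\min\{\rho f,\bar g\}\in(0,1)$. Let $G_-$ and $G_+$ have the densities
\[
\frac{\min\{\rho f,\bar g\}}a\qquad\text{and}\qquad\frac{(\bar g-\rho f)^+}{1-a}.
\]
The density of $G_+$ with respect to $\bar G$ is proportional to $(1-\rho/L)^+$, which is nondecreasing in $L$. Hence $G_+(L\le t)\le\bar G(L\le t)\le G_-(L\le t)$. Define $C_n=an-N_n$. By predictability, $C_n$ is $\sI_{n-1}$-measurable.

\medskip\noindent\emph{Step 1: a change that is hard to see.}
Fix $k\ge0$. Put $R_n=\max_{k\le i\le n}(C_k-C_i)$ for $n\ge k$, and $w_n=R_n-R_{n-1}\in[0,M_n]$ for $n>k$. The choice $\pi_n=M_n-w_n$ satisfies \eqref{eq:mix}, because
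\[
\sum_{i=k+1}^n\pi_i=N_n-N_k-R_n\le N_n-N_k-(C_k-C_n)=a(n-k).
\]
Let $\Prob$ be the resulting law. Since $a\le\rho$, a sampled $X_n$ has conditional density at least $(1-w_n)\min\{1,L/\rho\}f$. The skipped values affect neither the policy nor the later conditional laws, so they can be integrated out. Using $\prod_{i=k+1}^n(1-w_i)\ge1-R_n$, we obtain
\begin{equation}\label{eq:hide}
\Prob(\tau>n\mid\sI_k)\ge\frac12\,\E_F\Big[\one\{\tau>n,\ R_n\le\tfrac12\}\prod_{i=k+1}^n\min\{1,L_i/\rho\}^{M_i}\,\Big|\,\sI_k\Big].
\end{equation}

From now on we work under $\Prob_F$. Given the data and coins, \emph{mark} each sampled time $i$ independently with probability $(1-L_i/\rho)^+$. The policy does not see the marks. Let $\mathscr H_k$ be generated by $\sI_k$ and the marks up to time $k$. For $k<\tau$, define
\[
\sigma_k=\min\{n>k:\ n=\tau,\text{ or $n$ is marked, or }C_n<C_k-\tfrac12\}.
\]
On $\{\tau>k\}$, the expectation in \eqref{eq:hide} equals $\Prob_F(\sigma_k>n\mid\mathscr H_k)$. Summing over $n\ge k$ gives
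\begin{equation}\label{eq:sigma}
\E_F[\sigma_k-k\mid\mathscr H_k]\le2D\qquad\text{on }\{\tau>k\}.
\end{equation}

\medskip\noindent\emph{Step 2: the process $C$ must fall often.}
Cut $[0,\tau]$ at the marked times before $\tau$, and let $J$ be the number of segments. Each sample is marked with conditional probability $\Delta(\rho)/\rho$ given the past. By \eqref{eq:bounded},
\[
\E_FJ\le1+\frac{\Delta(\rho)}\rho\E_FN_\tau\le\gamma\,\E_F\tau .
\]
For a segment $[u,u']$, call $C_u-\min_{[u,u']}C$ its \emph{fall} and $C_{u'}-\min_{[u,u']}C$ its \emph{rise}. Then $C_\tau$ is the total rise minus the total fall.

Start at $k_0=0$ and set $k_{i+1}=\sigma_{k_i}$ until $\tau$ is reached, after $J'$ steps. The $k_i$ are stopping times, so \eqref{eq:sigma} gives $\E_F\tau\le2D\,\E_FJ'$. Exactly $J$ steps end at the right end of a segment. Within a segment, the other steps are consecutive, start at its left end, and each lower $C$ by more than $1/2$. The total fall is therefore at least $(J'-J)/2$. Since $\E_FC_\tau\ge(a-\beta)\E_F\tau$,
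\begin{equation}\label{eq:rise}
\E_F[\text{total rise}]\ge\Big(a-\beta+\frac1{4D}-\frac\gamma2\Big)\E_F\tau .
\end{equation}

\medskip\noindent\emph{Step 3: the process $C$ cannot rise much.}
In a segment $[u,u']$, call $k\in[u,u')$ a \emph{record} if $C_n\ge C_k$ for all $n\in[k,u']$. Let $\ell$ be the number of records. The function $k\mapsto\min_{[k,u']}C$ increases from $k$ to $k+1$ only if $k$ is a record, and then by at most $a$. So the rise is at most $a\ell$. Every record has $\sigma_k=u'$, so the records contribute at least $\ell^2/2$ to $\sum_{k<\tau}(\sigma_k-k)$. By \eqref{eq:sigma}, $\E_F\sum\ell^2\le4D\,\E_F\tau$, where the sum is over segments. The Cauchy--Schwarz inequality gives
\[
\E_F\sum\ell\le\Big(\E_FJ\cdot\E_F\sum\ell^2\Big)^{1/2}\le2\sqrt{\gamma D}\;\E_F\tau .
\]
Together with \eqref{eq:rise}, this proves \eqref{eq:pred1}.

\medskip\noindent\emph{Step 4: an exponential bound when $\rho=\beta_c$.}
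Now $a=\beta_c$ and $\gamma=\alpha$, and there is a single segment. For $n<\tau$, let $o_n=\#\{k<n:\sigma_k>n\}$, which is $\mathscr H_n$-measurable. The set $\{k\le n:\sigma_k>n\}$ has $o_n+1$ elements. If $k$ is an element with $i$ smaller elements, then $o_k\ge i$. With $\theta=1/(4D)$, it follows that
\[
\sum_{k\le n:\ \sigma_k>n}(1+\theta)^{o_k}\ge\frac{(1+\theta)^{o_n}-1}\theta .
\]
Summed over $n<\tau$, the left side becomes $\sum_{k<\tau}(1+\theta)^{o_k}(\sigma_k-k)$. Let $S=\E_F\sum_{n<\tau}(1+\theta)^{o_n}$, which is finite because $\tau$ is bounded. By \eqref{eq:sigma}, $S-\E_F\tau\le2D\theta S=S/2$, so $S\le2\E_F\tau$.

We have $o_{\tau-1}\ge\ell-1$, and $\log(1+\theta)\ge1/(5D)$ because $D\ge1$. Jensen's inequality gives $\E_F\ell\le1+5D\log(2\E_F\tau)$. The function $x^{-1}\log(2x)$ decreases for $x\ge2$. Hence \eqref{eq:rise} and $\E_F\tau\ge1/\alpha$ imply
\[
\beta_c-\beta+\frac1{4D}\le\frac{3\alpha}2+5\alpha D\log(2/\alpha)\le7\alpha D\log(2/\alpha).
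\]
This proves \eqref{eq:pred2}. \qed

\subsection*{Proof of Proposition~\ref{prop:rde}}
Take $a=\bar G(L<1)$, which lies in $(0,1)$ by the hypothesis and Assumption~\ref{ass}. Let $G_-=\bar G(\,\cdot\mid L<1)$ and $G_+=\bar G(\,\cdot\mid L\ge1)$. When the RDE-CUSUM statistic is $0$, a sample $x$ with $L(x)<1$ causes
\[
m(x)=\big\lceil\min\{|\log L(x)|,h\}/\mu\big\rceil
\]
skips, after which the statistic is $0$ again. By the hypothesis, $\xi(x)=a(m(x)+1)-1$ has mean at least $a>0$ under $G_-$. In particular, the event $\{L_1<1,\ \xi(X_1)\ge0\}$ has positive probability under $G_-$, and hence under $F$.

Let $\nu=2$. Use $\pi_n=M_n$ until the first time this would violate \eqref{eq:mix}, and $\pi_n=a$ from that time on. On the event above, the statistic is never positive before the switch. At the $j$th post-change sample, \eqref{eq:mix} reads $\xi(X_1)+\xi_1+\dots+\xi_{j-1}\ge0$, where the $\xi_i$ are i.i.d.\ copies of $\xi$ under $G_-$. A random walk with positive drift stays nonnegative forever with positive probability. Hence, with positive probability, there is no switch and $\tau=\infty$. \qed

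\section{Proof of Theorem~\ref{thm:feas}}\label{app:feas}
Fix $\Prob\in\mathcal P_\infty$.

\medskip\noindent\emph{False alarms.}
By \eqref{eq:pre}, $\E[L_n\mid\sF_{n-1}]\le1$. Since $M_n$ and $X_n$ are conditionally independent, $\E[e^{M_nZ_n}\mid\sF_{n-1}]\le1$. Also $e^{M_nZ_n}\ge1/A$, so the positive part in Algorithm~\ref{alg:stop} has no effect unless $e^{W_{n-1}}<A$. Thus
\[
\E[e^{W_n}\mid\sF_{n-1}]\le e^{W_{n-1}}+\one\{e^{W_{n-1}}<A\}.
\]
Let $H_n=(e^A-e^{W_n})\one\{\tau>n\}$. Then $H_n\ge(e^A-e^{W_n})\one\{\tau>n-1\}$, and so
\[
\E[H_n\mid\sF_{n-1}]\ge H_{n-1}-\one\{\tau>n-1,\ e^{W_{n-1}}<A\}\ge\Big(1-\frac1{e^A-A}\Big)H_{n-1}.
\]
We have $H_k\le H_0\one\{\tau>k\}$, and $e^A-A-1\ge e^A/2$ for $A\ge2$. Therefore
\begin{equation}\label{eq:survive}
\Prob(\tau>k)\ge\Big(1-\frac1{e^A-A}\Big)^k\ge\exp(-2ke^{-A})\ge e^{-\alpha k}.
\end{equation}
Summing over $k\ge0$ gives $\E\tau\ge1/\alpha$.

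\medskip\noindent\emph{A criterion for the duty cycle.}
For each rule we find adapted variables $\zeta_n$ and constants $\beta'<\beta$ and $\bar\zeta$ such that
\begin{equation}\label{eq:zeta}
N_k\le\sum_{n=1}^k\zeta_n,\qquad\E[\zeta_n\mid\sF_{n-1}]\le\beta',\qquad|\zeta_n|\le\bar\zeta,\qquad\frac{2\bar\zeta}{\beta-\beta'}\le\frac{1024}{d^2\delta^5}.
\end{equation}
Optional stopping then gives the second inequality in \eqref{eq:finite}, and hence $\adc\le\beta$. By Hoeffding's lemma, $\E e^{\theta(N_k-\beta'k)}\le e^{k\theta^2\bar\zeta^2/2}$ for $\theta>0$. Jensen's inequality and \eqref{eq:survive} give
\[
\theta\,\E[N_k-\beta'k\mid\tau>k]\le\frac{k\theta^2\bar\zeta^2}2+2ke^{-A}.
\]
Taking $\theta=2e^{-A/2}/\bar\zeta$ yields $\pdc\le\beta'+2\bar\zeta e^{-A/2}$, which is at most $\beta$ by \eqref{eq:A}. It remains to verify \eqref{eq:zeta}.

\medskip\noindent\emph{The rule $\Psi_{\mathrm R}$.}
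Let $\Gamma_0(y)=\log y$ for $y\ge1$ and $\Gamma_0(y)=y-1$ for $y<1$. For $|u|\le1/2$,
\[
\Gamma_0(y+u\max\{y,1\})\ge\Gamma_0(y)+u-u^2 .
\]
For $y\ge1$, this follows from $\Gamma_0\ge\log$ on $(0,\infty)$ and $\log(1+u)\ge u-u^2$. For $y<1$, it follows from $\Gamma_0(z)\ge z-1-((z-1)^+)^2$.

The function $\Gamma(y)=\Gamma_0(y)-y/h$ is largest at $y=h$, so capping at $h$ does not lower it. With $u_n=\eta(\varphi_n-r)$, we get
\[
\Gamma(Y_n)-\Gamma(Y_{n-1})\ge M_n\big[u_n(1-m_n/h)-\eta^2\big].
\]
Since $Y_0=h$, the partial sums of the right side are nonpositive. Hence
\[
\zeta_n=M_n\big[2-\eta^{-2}u_n(1-m_n/h)\big]
\]
satisfies $N_k\le\sum_{n\le k}\zeta_n$. By \eqref{eq:pre}, $\E[u_n\mid\sF_{n-1}]\ge2\eta^2$. As $1\le m_n\le h$, the conditional mean of $\zeta_n$ is at most $m_n^{-1}\cdot2m_n/h=2\beta/3$. So \eqref{eq:zeta} holds with $\beta'=2\beta/3$ and $\bar\zeta=2+1/\eta\le6/d$.

\medskip\noindent\emph{The rule $\Psi_{\mathrm H}$.}
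The statistic increases only when $Y_{n-1}\le0$, so $Y_n\le1=Y_0$. Take $\zeta_n=M_n-(Y_n-Y_{n-1})/(2\eta)$. Its conditional mean is at most $0$ when $M_n=1$, and it equals $\beta/2$ when $M_n=0$. So \eqref{eq:zeta} holds with $\beta'=\beta/2$ and $\bar\zeta=3/d$.

\medskip\noindent\emph{The rule $\Psi_{\mathrm Q}$.}
Again $Y_n\le1=Y_0$. Put $p=F(L\le\beta)$ and $q=\bar G(L\le\beta)$, so that $\Delta=\beta p-q\le p-q$ and $r=\beta p-\Delta/2$. We have
\[
q/p=\E_F[L\mid L\le\beta]\le\E_F[L\mid L\le1]\le1-d,
\]
and hence $r\le(p+q)/2\le p(1-d/2)$. Let $\lambda=d/2$ and $\kappa=\Delta d^2/16$. By \eqref{eq:pre},
\[
\E[e^{-\lambda(\varphi_n-r)}\mid\sF_{n-1}]\le\exp\big(\lambda r-p(\lambda-\lambda^2/2)\big)\le e^{-pd^2/8}\le1-\kappa .
\]
Define $\Lambda(y)=\log(1+e^{-\lambda(y+h)})$. If $Y_{n-1}=y<0$ and $w=e^{-\lambda(y+h)}$, Jensen's inequality bounds the conditional mean of $\Lambda(Y_n)-\Lambda(y)$ by $-\kappa w/(1+w)$. If $y\ge0$, this increment is at most $\Lambda(-1)\le2e^{-\lambda h}$. In both cases,
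\begin{equation}\label{eq:soft}
\E[\Lambda(Y_n)-\Lambda(Y_{n-1})\mid\sF_{n-1}]\le2e^{-\lambda h}-\frac\kappa2\one\{Y_{n-1}<-h\}.
\end{equation}
Take
\[
\zeta_n=Q_n+\frac{r-Q_n\varphi_n}p+T\one\{Y_{n-1}<-h\}+\frac{2T}\kappa\big(\Lambda(Y_n)-\Lambda(Y_{n-1})+e^{-\lambda h}\big).
\]
Summed over $n\le k$, the first and third terms together are at least $N_k$. The second terms sum to $(Y_0-Y_k)/p\ge0$. The fourth terms have a nonnegative sum, because $\Lambda\ge0$ and $\Lambda(Y_0)\le e^{-\lambda h}$. By \eqref{eq:pre}, \eqref{eq:soft} and the choice of $h$,
\[
\E[\zeta_n\mid\sF_{n-1}]\le\frac rp+\frac{6T}\kappa e^{-\lambda h}\le\beta-\frac\Delta2+\frac\Delta4 .
\]
Since $p\ge\Delta$ and $\Lambda$ is $\frac12$-Lipschitz,
\[
|\zeta_n|\le1+\frac1\Delta+T+\frac{3T}\kappa\le\frac{4T}\kappa\le\frac{128}{d^2\Delta^4}.
\]
So \eqref{eq:zeta} holds with $\beta'=\beta-\Delta/4$. \qed

\section{Proof of Theorem~\ref{thm:delay} and Corollary~\ref{cor:weak}}\label{app:delay}
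Fix $(\Prob,\nu)\in\mathcal C$ and an event $\Omega_0\in\sF_{\nu-1}$ of positive probability contained in $\{\tau\ge\nu\}$. All probabilities and expectations below are conditional on $\Omega_0$. It suffices to bound $\E[\tau-\nu+1]$ uniformly in $\Omega_0$. Let $S=\sum_{n\ge\nu}(1-M_n)$ be the total number of skips after the change. We first prove \eqref{eq:delay} with $\E S$ in place of $s$, and then bound $\E S$ for each rule.

\medskip\noindent\emph{Reduction to the number of skips.}
Let $\tau_n=\min\{\tau-\nu+1,n\}$ and $Z_i^K=\min\{Z_i,K\}$. We have $\sum_{i=\nu}^{\nu+\tau_n-2}M_iZ_i\le W_{\nu+\tau_n-2}<A$. The last term and each skipped term of the following sum are at most $K$, so
\begin{equation}\label{eq:up}
\sum_{i=\nu}^{\nu+\tau_n-1}Z_i^K\le A+K+KS .
\end{equation}
On the other hand, $K-Z_i^K=\int_{-\log A}^K\one\{Z_i\le u\}\,du$, and each event $\{Z_i\le u\}$ has the form $\{L_i\le t\}$. Apply optional stopping at $\tau_n$ in \eqref{eq:post}, and integrate over $u$. Since $Z_i\ge\log L_i+\log(1-1/A)$, we obtain
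\begin{equation}\label{eq:down}
\E\sum_{i=\nu}^{\nu+\tau_n-1}Z_i^K\ge\big(I_K+\log(1-1/A)\big)\E\tau_n-b(K+\log A).
\end{equation}
Combining \eqref{eq:up} with \eqref{eq:down} and letting $n\to\infty$ gives \eqref{eq:delay} with $\E S$ in place of $s$.

\medskip\noindent\emph{The rule $\Psi_{\mathrm R}$.}
The process $\Xi_n'=\sum_{i=\nu}^{\nu+n-1}(M_im_i-1)(\varphi_i-r)$ is a martingale, because $U_i$ is independent of $(\sF_{i-1},X_i)$. Its increments have absolute value at most $h$ and conditional variance at most $h$. By \eqref{eq:post} with $t=1$,
\[
Y_{\nu-1+n}\le h+\eta\,(\Xi_n'+\Xi_n+b-2\eta n).
\]
Time $\nu+n$ can be skipped only if $Y_{\nu-1+n}>1$. For $n\ge b/\eta+h/\eta^2$, this forces $\Xi_n>\eta n/2$ or $\Xi_n'>\eta n/2$. By Azuma's inequality, the first event has probability at most $\exp(-\eta^2n/(8(1+b)^2))$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{\theta\Xi_n'}\le e^{n\theta^2h}$ at $\theta=\eta/(4h)$. So the second event has probability at most $\exp(-\eta^2n/(16h))$. Summing over $n$,
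\[
\E S\le1+\frac b\eta+\frac{17h+8(1+b)^2}{\eta^2}\le\frac c\beta .
\]

\medskip\noindent\emph{The rule $\Psi_{\mathrm H}$.}
A run of skips lasts at most $1+(h+1)/(\eta\beta)$ steps. Suppose that a run ends at time $k-1\ge\nu$, so that $Y_{k-1}\le-h$. By \eqref{eq:post} from time $k$ with $t=1$, another run can start only if $\Xi_n-2\eta n>h-b$ for some $n$. With $\theta=d/(1+b)^2$, Hoeffding's lemma shows that $e^{\theta(\Xi_n-2\eta n)}$ is a supermartingale. By Ville's inequality, another run starts with conditional probability at most $e^{-\theta(h-b)}=e^{-1}$. The expected number of runs that meet $[\nu,\infty)$ is thus at most $2$, and
\[
\E S\le2+\frac{2(h+1)}{\eta\beta}\le\frac c\beta .
\]

\medskip\noindent\emph{The rule $\Psi_{\mathrm Q}$.}
Since $Q_i\varphi_i\le\varphi_i$, condition \eqref{eq:post} with $t=\beta$ gives
\begin{equation}\label{eq:quota}
Y_{\nu-1+n}\le1+b-n\Delta/2+\Xi_n .
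\end{equation}
Let $n_*=\inf\{n\ge0:Y_{\nu-1+n}<-h\}$. On $\{n_*>0\}\in\sF_{\nu-1}$, we have $Y_{\nu-1+(n\wedge n_*)}\ge-h-1$. Optional stopping in \eqref{eq:quota} gives $\E n_*\le2(h+b+2)/\Delta$.

Every time $\nu+n$ with $n_*\le n<n_*+T$ is sampled. A skip at $\nu+n$ therefore requires either $n<n_*$, or both $n\ge T$ and $Y_{\nu-1+n}\ge0$. By \eqref{eq:quota} and the Chernoff bound with parameter $\Delta/(2(1+b)^2)$,
\[
\Prob(Y_{\nu-1+n}\ge0)\le2\exp\Big(-\frac{n\Delta^2}{8(1+b)^2}\Big).
\]
Since $T\ge\Delta^{-3}$,
\[
\E S\le\frac{2(h+b+2)}\Delta+2\Big(1+\frac{8(1+b)^2}{\Delta^2}\Big)\exp\Big(-\frac1{8(1+b)^2\Delta}\Big).
\]
The last term is bounded over $\Delta\in(0,1]$, and $h=O(\log(e/\Delta))$. This completes the proof of Theorem~\ref{thm:delay}. \qed

\subsection*{Proof of Corollary~\ref{cor:weak}}
The model contains the i.i.d.\ change from $F$ to $\bar G$, so the proof of Theorem~\ref{thm:lower} applies. For the upper bound, note that $\min\{x,K\}\ge x-(x^+)^2/K$. Hence \eqref{eq:down} holds for $K\ge1$ with $I_K$ replaced by $I-B/K$.

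Choose $K_0\ge\max\{1,I\}$ and $\epsilon\in(0,1)$ with $B/K_0-\log(1-\epsilon)\le I/2$. Put
\[
\varphi_n=\frac{\big(K_0-\log(\epsilon+(1-\epsilon)L_n)\big)^+}{K_0-\log\epsilon}\in[0,1],\qquad
p=\frac{K_0}{K_0-\log\epsilon},\qquad d=\frac{I/2}{K_0-\log\epsilon},
\]
and let $\eta=d/4$ and $r=p-2\eta\in(0,1)$. Before the change, Jensen's inequality gives $\E[\varphi_n\mid\sF_{n-1}]\ge p=r+2\eta$. After the change,
\[
\sum_{i=\nu}^{\nu+n-1}\E[\varphi_i\mid\sF_{i-1}]\le n(p-d)+b=n(r-2\eta)+b .
\]
Centering the $\varphi_i$ gives $\sum_{i=\nu}^{\nu+n-1}(\varphi_i-r)\le b-2\eta n+\Xi_n$ for a martingale $\Xi$ with increments bounded by $1$. The feasibility proof and the bound on $\E S$ for $\Psi_{\mathrm R}$ use only these properties of $\varphi_n$ and the pre-change bound $\E[L_n\mid\sF_{n-1}]\le1$. The proof of part 1 of Theorem~\ref{thm:main} now applies unchanged. \qed

\end{document}
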